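# Risk-Averse Allocation of Operating Rooms: an Approximation Scheme for the Whole Upper Tail, with Independent Durations and Bounded Cost Ratios

Claude

*Autonomous unpublished manuscript*

**Keywords:** Extensible bin packing; Value-at-risk; Stochastic dominance; Robust optimization; Lognormal durations; Approximation schemes

## Abstract

Surgical cases of random duration must be assigned to operating rooms in advance, at a fixed cost per open room and a linear cost for overtime. We show that the whole upper tail of the total cost $F$ can be optimized to any fixed accuracy in polynomial time. We assume that the durations are independent with computable laws, and that the regular hours of a room, priced at its overtime rate, cost at most a constant times its opening cost. The number of rooms and their capacities are arbitrary.

For fixed $\varepsilon>0$ we compute a list of polynomially many allocations such that, for every allocation $a$ and threshold $t$, some listed $a'$ satisfies
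$$\mathbb P[F(a')>(1+\varepsilon)t]\le(1+\varepsilon)\,\mathbb P[F(a)>t].$$
If the rooms share one overtime rate, a single $a'$ works for all $t$. For lognormal durations, the factor on the right can be dropped whenever $\mathbb P[F(a)>t]\le1-\varepsilon$.

For lognormal laws with polynomially bounded parameters, this yields polynomial-time approximation schemes for (i) the value-at-risk at any confidence level in $[\varepsilon,1)$; (ii) the robust problem of Sagnol et al.; and (iii) with a common overtime rate, the expected cost and every conditional value-at-risk. We also obtain a scheme for the budgeted robust problem of Denton et al.

## 1 Introduction

A planner who assigns tomorrow's surgeries to operating rooms is choosing a probability distribution for tomorrow's cost. Its mean matters, and so do its upper percentiles, since surgical durations are heavy-tailed. Denton, Miller, Balasubramanian and Huschka [11] formulated the problem with opening and overtime costs, both as a stochastic program and as a robust program with a budget of uncertainty. Sagnol, Barner, Borndörfer, Grima, Seeling, Spies and Wernecke [19] replaced the budget polytope by a confidence region of the lognormal law, and solved the resulting problem by cutting planes.

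The purpose of the confidence region in [19] is to control a quantile of the cost, and the experiments there compare methods by their means and upper quantiles. This raises two questions. Can the quantile itself be minimized efficiently? Can the tradeoffs between the mean and the various quantiles be computed? The robust model does not answer them. Its algorithm solves a sequence of integer programs, and we show in Section 5.2 that the proposed radius does not in general give the intended confidence level.

We answer both questions up to a factor $1+\varepsilon$, for independent durations and a bounded ratio $\kappa$ between the value of a room's regular hours and its opening cost. For the second question we need a common overtime rate, as in [11] and in the experiments of [19]. Our main result, Theorem 2.1, constructs a short list of allocations that approximately dominates all others. Its error in probability is *relative*, so it remains informative for exponentially rare events. For this reason it also solves the robust problems, which arise as limits of rare-event problems.

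With deterministic durations the problem is a version of extensible bin packing. That problem is strongly NP-hard [10], and Levin [14] gave an efficient approximation scheme for unequal capacities and overtime rates. Much less is known under uncertainty. For the expected cost on identical rooms, Sagnol and Schmidt genannt Waldschmidt [20] proved that the rule *longest expected processing time first* has ratio $1+1/e$. This becomes $1+\kappa/e$ in the present cost model [2]. For a budgeted robust version, Goldberg, Poss and Marmor [12] give an exact algorithm and an approximation scheme for the separation problem. We know of no published approximation scheme for the stochastic or the robust allocation problem, or for its quantiles. For the makespan objective, schemes are known under budgeted uncertainty [5] and for Poisson jobs [9].

The closest methods come from stochastic knapsack and bin packing. Bhalgat, Goel and Khanna [3], Li and Deshpande [15], Li and Yuan [16] and De [8] obtain schemes with an *additive* error in probability, which says nothing about events rarer than that error. Kleinberg, Rabani and Tardos [13] handle small probabilities by means of effective sizes, but lose at least a constant factor. Our list is an approximate Pareto set in the sense of [17], with one objective for each threshold.

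The proof distinguishes two causes of an expensive day: a few cases last very long, or many cases last somewhat longer than usual. We reproduce the probabilities of the first kind of event up to a relative error. We then show that events of the second kind are governed by a constant number of exponential moments, for all relevant thresholds at once. One linear program preserves both kinds of information. The split into ordinary and exceptional durations and the use of effective sizes follow [13]. Enumerating a few jobs and summarizing the others by an additive vector follows [3, 16].

Section 2 states the model and the main theorem, and Section 3 proves it. Section 4 derives the approximation schemes. Section 5 examines the assumptions and the radius used in [19]. As is usual in scheduling, we speak of *jobs* and *machines* from now on.

## 2 Problem Formulation

We write $u^+=\max(u,0)$, and $\Phi$ for the standard normal distribution function. There are $n\ge1$ jobs and $p$ machines. Machine $m$ has a capacity $T_m$, an opening cost $c^f_m$ and an overtime rate $c_m$, all positive rationals. We call $w_m=c_mT_m$ its *allowance*.

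An *allocation* $a$ opens a set of machines and assigns each job $j$ to an open machine $a(j)$. Let $C(a)$ be its total opening cost. For durations $\boldsymbol d\ge\boldsymbol 0$, its cost is
$$F(a;\boldsymbol d)=C(a)+\sum_m(c_mL_m-w_m)^+,\qquad L_m=\sum_{j:\,a(j)=m}d_j. \tag{1}$$
We write $F(a)$ when $\boldsymbol d$ is random. We make two assumptions.

**(A1)** $w_m\le\kappa c^f_m$ for all $m$, where $\kappa\ge1$ is a constant.

**(A2)** The durations are independent. Given an interval with rational or infinite endpoints and $\eta>0$, we can decide whether $d_j$ lies in the interval with positive probability, and if so compute the logarithm of that probability within $\eta$. This takes time polynomial in the encoding lengths and $1/\eta$.

With the costs used in [19], an eight-hour room has $\kappa=16$. The computational part of (A2) holds for laws given by finite tables and for lognormal laws with rational parameters.

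We call $d_j$ *regular* if it is constant, or if $d_j=s_j+e^{y_j}$, where $s_j\ge0$ is a constant and $y_j$ has a log-concave density. Lognormal, shifted lognormal, gamma, Weibull and Pareto durations are regular.

The risk measures we consider are
$$\mathrm{VaR}_\alpha(a)=\min\{t:\mathbb P[F(a)>t]\le\alpha\},\qquad
\mathrm{CVaR}_\alpha(a)=\int_0^\infty\min\Big(1,\frac{\mathbb P[F(a)>t]}{\alpha}\Big)dt. \tag{2}$$
In particular, $\mathrm{CVaR}_1$ is the expected cost.

**Theorem 2.1.** *Fix $\kappa\ge1$ and $\varepsilon\in(0,1)$. Under (A1) and (A2), a deterministic polynomial-time algorithm computes a list $\mathcal L$ of allocations with the following properties.*

*(i) For every allocation $a$ and every $t\ge0$, some $a'\in\mathcal L$ satisfies*
$$\mathbb P[F(a')>(1+\varepsilon)t]\le(1+\varepsilon)\,\mathbb P[F(a)>t]. \tag{3}$$

*(ii) If the durations are regular, the factor $1+\varepsilon$ on the right of (3) can be dropped whenever $\mathbb P[F(a)>t]\le1-\varepsilon$.*

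*(iii) If all overtime rates are equal, then in (i) and (ii) one $a'$ serves for all $t$.*

Thus, for lognormal durations and a common rate, every allocation $a$ has a counterpart $a'\in\mathcal L$ with
$$\mathrm{VaR}_\alpha(a')\le(1+\varepsilon)\mathrm{VaR}_\alpha(a)\qquad\text{for all }\alpha\in(0,1-\varepsilon].$$

## 3 Computing the list

In this section $1/\varepsilon$ is an integer and $\varepsilon\le1/20$. To *guess* an object means to try polynomially many candidates and to list the output of every successful run.

### 3.1 Reduction to normalized instances

An instance is *$\varepsilon$-normalized* if all machines are open, $\sum_mw_m\le1$, and the rates take at most $\varepsilon^{-2}$ distinct values, all in $[\varepsilon,1]$. For an assignment $x$ of jobs to machines, let $V(x)=\sum_m(c_mL_m-w_m)^+$.

**Proposition 3.1.** *For fixed $\varepsilon$ and an $\varepsilon$-normalized instance satisfying (A2), we can compute in polynomial time a list of assignments such that every $x$ has a listed $x'$ with*
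$$\mathbb P[V(x')>t+\varepsilon]\le(1+\varepsilon)\,\mathbb P[V(x)>t]\qquad\text{for all }t\in[0,1/\varepsilon]. \tag{4}$$
*For regular durations, $x'$ can be chosen so that, in addition, the factor $1+\varepsilon$ can be dropped whenever $\mathbb P[V(x)>t]\le1-\varepsilon$.*

We first deduce the theorem. Moving jobs to the machine of least rate is an idea from [14], and the way of guessing machine counts is from [7].

*Proof of Theorem 2.1.* Let $\varepsilon_0$ be the desired accuracy and take $\varepsilon\le\varepsilon_0/(20\kappa)$. Fix $a$ and let $C=C(a)$. Guess an open machine $m_0$ of least rate $c_0$. Guess also $W\in[\kappa C,2\kappa C]$ among the numbers $2^i\kappa c^f_m$ with $0\le i\le1+\log_2p$. The open machines have total allowance at most $W$. Discard all machines with rate below $c_0$ or allowance above $W$.

Round the rates up to values $c_0(1+\varepsilon)^i$, and the allowances down to values $W(1+\varepsilon)^{-i}$. No cost decreases, and the overtime cost of $a$ becomes at most $(1+\varepsilon)(F(a)-C)+2\varepsilon W$.

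Moving all jobs of a machine $m$ to $m_0$ raises the overtime cost by at most
$$c_0L_m-(c_mL_m-w_m)^+\le(c_0/c_m)\,w_m .$$
At a further cost of $2\varepsilon W$, we may therefore discard the machines other than $m_0$ that have rate above $c_0/\varepsilon$ or allowance below $\varepsilon W/p$.

The remaining machines other than $m_0$ form $S=O(1+\log p)$ classes of equal rate and allowance. For each class, guess the total allowance that $a$ opens there, rounded down to a multiple of $\varepsilon W/S$. The multipliers sum to at most $S/\varepsilon$, so there are $2^{O(S/\varepsilon)}$ guesses, a polynomial number. In each class, open the fewest machines that reach the guessed allowance, choosing those of least opening cost. This uses no more machines of the class than $a$ does. Transfer the job sets of $a$ to these machines and move the surplus sets to $m_0$, at a cost of at most $\varepsilon W$.

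Now measure money in units of $W$, and rescale time so that $c_0$ becomes $\varepsilon$. We obtain an $\varepsilon$-normalized instance whose machines have original opening cost at most $C$. It has an assignment $x$ with
$$W\,V(x)\le(1+\varepsilon)(F(a)-C)+5\varepsilon W\qquad\text{for all durations.}$$
Let $a'$ be the allocation given by the assignment $x'$ of Proposition 3.1.

For $t<C$ there is nothing to prove. For $C\le t\le\kappa C/\varepsilon_0$, put $s=(1+\varepsilon)(t-C)/W+5\varepsilon\le1/\varepsilon$. Then $V(x)>s$ implies $F(a)>t$, while $V(x')\le s+\varepsilon$ implies
$$F(a')\le(1+\varepsilon)t+6\varepsilon W\le(1+\varepsilon_0)t.$$
So (i) and (ii) hold throughout this range with the same $a'$.

Finally let $t>\kappa C/\varepsilon_0$. Put $a''=a'$ if the rates are equal. Otherwise let $a''$ open only $m_0$; we add all one-machine allocations to the list. In both cases
$$F(a'')\le C+c_0\sum_jd_j\le F(a)+\kappa C.$$
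Hence $F(a'')>(1+\varepsilon_0)t$ implies $F(a)>t$. ∎

### 3.2 Effective sizes and patterns

A normalized instance stays normalized when $\varepsilon$ decreases. It therefore suffices to prove (4) with a shift $O(\varepsilon)$ and a factor $1+O(\varepsilon)$, where the implied constants are absolute. Put
$$H=1/\varepsilon+3,\qquad M=H/\varepsilon .$$

**Discretization.** Round each duration up to a multiple of $\varepsilon/n$ and cap it at $M$. Rounding adds at most $\varepsilon$ to $V$. A duration of $M$ forces $V\ge H-1$, so the cap does not affect thresholds below $H-1$.

Next, reset each duration to zero independently with probability $\varepsilon/n$. Since $V$ is monotone, this multiplies every upper tail probability by a factor in $[1-\varepsilon,1]$. Finally, use (A2) to replace each point probability by an approximation within a factor $e^{\pm\varepsilon/n}$. We work with these finite laws until Section 3.5.

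**Large and small machines.** For $\gamma\in(0,1]$ let
$$\delta=\frac{\varepsilon^3\gamma}{4M},\qquad N=\lceil M/\delta\rceil .$$
Let $\gamma'=\gamma'(\gamma)$ be a positive number with $\gamma'\le\varepsilon/N$ that also satisfies condition (10) below. That condition involves only $\varepsilon$ and $\gamma$.

Iterating $\gamma\mapsto\gamma'$ from $\gamma=1$ gives $1/\varepsilon$ disjoint intervals $(\gamma',\gamma)$. For one of them, the allowances lying in the interval sum to at most $\varepsilon$. Fix this interval and lower those allowances to $\gamma'$.

Each machine is now *large* ($w_m\ge\gamma$) or *small* ($w_m\le\gamma'$). Round the small allowances down to powers of $1+\varepsilon$. These two changes add at most $2\varepsilon$ to $V$. A *group* is either one large machine or the set of all small machines of one rate. There are at most $1/\gamma+\varepsilon^{-2}$ groups, and we write $c_g$ for the rate of group $g$.

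**Effective sizes.** For a finitely supported random variable $X$ and $\theta>0$, let
$$\ell_\theta(X)=\theta^{-1}\log\mathbb E\,e^{\theta X}.$$
Let $e_\theta(X)$ and $\mathrm{Var}_\theta(X)$ be the mean and variance of $X$ under the *tilted* law, whose density is proportional to $e^{\theta X}$. Both $\ell_\theta$ and $e_\theta$ extend continuously to $[0,\infty]$, with value $\mathbb EX$ at $0$ and $\max X$ at $\infty$. Both are nondecreasing in $\theta$ and additive over independent sums. Moreover, $\ell_\theta\le e_\theta$ and $\frac{d}{d\theta}e_\theta=\mathrm{Var}_\theta$.

For $X\ge0$, define the *utilization*
$$u_\theta(X,w)=\ell_\theta(X)-\ell_\theta\big((X-w)^+\big).$$
The following lemma is proved in the appendix.

**Lemma 3.2.** *Let $\theta\in(0,\infty]$ and $w>0$.*

*(a) The utilization lies in $[0,w]$ and is nondecreasing in $\theta$. It does not decrease when an independent nonnegative variable is added to $X$.*

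*(b) There are $k_0\in\mathbb N$ and $\eta\in(0,1)$, depending only on $\varepsilon$, such that $u_\theta(X,w)$ can be computed within $\varepsilon w$ from $\theta$, $w$ and approximations within $\eta$ of*
$$-\log\mathbb E\,e^{-kX/w}\quad(k=1,\dots,k_0)\qquad\text{and}\qquad\min(\theta,1/w)\,\ell_\theta(X). \tag{5}$$

Call job $j$ *long* in an outcome if $d_j>\delta$. Let $Y_1,\dots,Y_n$ be independent, with $Y_j$ distributed as $d_j$ conditioned on $d_j\le\delta$.

**A constant number of tilts.** Consider the function $\theta\mapsto\sum_j\sum_c\ell_\theta(cY_j)$, where $c$ ranges over the rates. It is nondecreasing, and both its values and its Lipschitz constant are at most $n\varepsilon^{-2}$. It is within $\varepsilon$ of its limit once $\theta\ge n\varepsilon^{-3}\log(1/q)$, where $q$ is the least positive point probability. By bisection we can thus compute a set $\Theta\subset(0,\infty]$ of polynomial size with the following property: every $\theta$ has some $\theta'\ge\theta$ in $\Theta$ at which the function is larger by at most $\varepsilon$.

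Fix an assignment $x$. For a set $I$ of large machines, let $A_I$ consist of $I$ and all small machines, and put
$$f_I(\theta)=\sum_{j:\,x(j)\in A_I}\ell_\theta(c_{x(j)}Y_j).$$
For each $I$ and each $k=1,\dots,2M/\varepsilon$, select the largest $\theta\in\Theta$ with $f_I(\theta)\le k\varepsilon$, if there is one. The selected set $\Theta_x$ has at most $2^{1/\gamma}\cdot2M/\varepsilon$ elements, and it has two properties.

- **(T1)** If $f_I(\theta)\le M$, some $\theta^+\in\Theta_x$ has $\theta^+\ge\theta$ and $f_I(\theta^+)\le f_I(\theta)+2\varepsilon$.
- **(T2)** $f_\emptyset(\theta)\le2M$ for all $\theta\in\Theta_x$.

For (T1), pass to $\theta'\in\Theta$ and take $k=\lfloor f_I(\theta')/\varepsilon\rfloor+1$. Property (T2) holds because $f_\emptyset\le f_I$.

**Patterns.** The *label* of a long job $j$ with duration $d_j$ is the vector of integers
$$\Big\lfloor\frac N\varepsilon\big(c\,d_j-\ell_\theta(cY_j)\big)\Big\rfloor,\qquad c\text{ a rate},\ \theta\in\Theta_x .$$
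These integers lie in $[0,NM/\varepsilon]$, so the number of labels is bounded in terms of $\varepsilon$ and $\gamma$. The *pattern* of an outcome under an assignment is the multiset of the pairs (group, label) of its long jobs. Finally, let
$$U_x(\theta)=\sum_{m\text{ small}}u_\theta\Big(c_m\sum_{j:\,x(j)=m}Y_j,\ w_m\Big).$$

We say that $x'$ *imitates* $x$ if the following three conditions hold, with labels defined by $\Theta_x$ for both assignments.

- **(I1)** Every pattern with fewer than $N$ elements is at most $1+\varepsilon$ times as likely under $x'$ as under $x$.
- **(I2)** For every group $g$ and every $\theta\in\Theta_x$,
$$\sum_{j:\,x'(j)\in g}\ell_\theta(c_gY_j)\le\Big(1+\frac{\varepsilon}{2M}\Big)\sum_{j:\,x(j)\in g}\ell_\theta(c_gY_j).$$
- **(I3)** $U_{x'}(\theta)\ge U_x(\theta)-5\varepsilon$ for every $\theta\in\Theta_x$.

### 3.3 Comparison of the tails

An imitation is defined by a constant number of inequalities. The next result shows that they control the tail at every threshold up to $H-2$, however small its probability.

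**Proposition 3.3.** *If $x'$ imitates $x$, then for all $t\in[0,H-2]$,*
$$\mathbb P[V(x')>t+17\varepsilon]\le(1+\varepsilon)^2\,\mathbb P[V(x)>t].$$

*Proof.* The event that at least $N$ jobs are long does not depend on the assignment, and it implies $V(x)\ge\varepsilon N\delta-1>t$. So it remains to treat outcomes with fewer than $N$ long jobs.

Let $\omega$ specify such a set $B$ of long jobs and their durations. Let $\omega'$ be a second specification whose pattern under $x'$ equals the pattern of $\omega$ under $x$. We prove
$$\mathbb P[V(x')>t+17\varepsilon\mid\omega']\le(1+\varepsilon)\,\mathbb P[V(x)>t\mid\omega]. \tag{6}$$
Since this holds for every such pair, summing over the patterns and using (I1) gives the proposition.

From now on, quantities for $x$ are conditioned on $\omega$, and primed quantities refer to $x'$ conditioned on $\omega'$. We may assume
$$\mathbb P[V(x)>t]<1-\varepsilon/2, \tag{7}$$
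since otherwise (6) is trivial.

The variables $X_m=c_mL_m$ are independent. Each is a nonnegative constant plus a sum of independent terms in $[0,\delta]$, so $\mathrm{Var}_\theta(X_m)\le\delta\,e_\theta(X_m)$. We have $V(x)=\max_IZ_I$, where $I$ ranges over the at most $2^{1/\gamma}$ sets of large machines and
$$Z_I=\sum_{m\in I}(X_m-w_m)+\sum_{m\text{ small}}(X_m-w_m)^+ .$$
By the union bound, it suffices to show for each $I$ that
$$\mathbb P[Z'_I>t+17\varepsilon]\le2^{-1/\gamma}\,\mathbb P[V(x)>t].$$

*Step 1: the range of tilts.* Let $h(\theta)=\sum_{m\in A_I}e_\theta(X_m)$. Suppose $h(0)\ge M$. By Chebyshev's inequality, $\sum_{m\in A_I}X_m>M/2$ with probability at least $1-4\delta/M$. This contradicts (7), because $V(x)\ge\sum_mX_m-1$.

So $h(0)<M$. Let $\theta^*$ be the least finite $\theta$ with $h(\theta)=M$, and let $\theta^*=\infty$ if there is none. Then $h\le M$ on $[0,\theta^*]$.

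*Step 2: a concentrated lower bound for $Z_I$.* Sort the small machines by decreasing $e_{\theta^*}(X_m)/w_m$. Call *hot* the shortest initial segment of total allowance at least $\varepsilon$, or all small machines if there is no such segment. Call the other small machines *cold*. This choice has three consequences.

- The hot machines have total allowance at most $2\varepsilon$.
- Every cold machine has ratio at most $M/\varepsilon$, so $e_{\theta^*}(X_m)\le\gamma'M/\varepsilon\le\delta$.
- The hot machines and $I$ together contribute at least $\varepsilon h(\theta^*)$ to $h(\theta^*)$, because the allowances sum to at most 1.

Let $Z$ be obtained from $Z_I$ by replacing $(X_m-w_m)^+$ with $X_m-w_m$ on the hot machines. Then $Z\le Z_I\le Z+2\varepsilon$. Tilting $Z$ tilts its independent summands separately. For a cold machine and finite $\theta\le\theta^*$, the tilted second moment of its summand is
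$$\frac{\mathbb E\big[((X_m-w_m)^+)^2\,e^{\theta(X_m-w_m)^+}\big]}{\mathbb E\,e^{\theta(X_m-w_m)^+}}
\le\frac{\mathbb E\big[X_m^2\,e^{\theta(X_m-w_m)}\big]}{\mathbb E\,e^{\theta(X_m-w_m)}}
=\mathrm{Var}_\theta(X_m)+e_\theta(X_m)^2\le2\delta\,e_\theta(X_m).$$
Therefore
$$\mathrm{Var}_\theta(Z)\le v:=2\delta M=\varepsilon^3\gamma/2\qquad\text{for all finite }\theta\in[0,\theta^*].$$
Chebyshev's inequality and (7) now give $\mathbb EZ\le t+\varepsilon$. If $\theta^*$ is finite, the third consequence gives $e_{\theta^*}(Z)\ge\varepsilon M-1>t+2\varepsilon$.

*Step 3: exponential moments.* We claim that
$$\ell_\theta(Z'_I)\le\ell_\theta(Z)+13\varepsilon\qquad\text{for all }\theta\in(0,\theta^*]. \tag{8}$$
By independence,
$$\ell_\theta(Z_I)=f_I(\theta)+\sum_{j\in B:\,x(j)\in A_I}\big(c_{x(j)}d_j-\ell_\theta(c_{x(j)}Y_j)\big)-\sum_{m\in I}w_m-\sum_{m\text{ small}}u_\theta(X_m,w_m).$$
The first two terms add up to $\sum_{m\in A_I}\ell_\theta(X_m)\le h(\theta)$, and the second is nonnegative. So $f_I(\theta)\le M$, and (T1) provides $\theta^+\in\Theta_x$.

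Between $\theta$ and $\theta^+$, the first term grows by at most $2\varepsilon$. The others do not grow, by Lemma 3.2(a). Thus $\ell_{\theta^+}(Z_I)\le\ell_\theta(Z_I)+2\varepsilon$.

Now compare the formula at $\theta^+$ with its primed version. The first term increases by at most $\varepsilon$, by (I2). The second changes by at most $\varepsilon$, because the patterns agree. Fewer than $N$ machines hold a long job, so the sum of utilizations is within $N\gamma'\le\varepsilon$ of $U_x(\theta^+)$, and likewise for $x'$. By (I3), this sum drops by at most $7\varepsilon$. Altogether,
$$\ell_\theta(Z_I')\le\ell_{\theta^+}(Z'_I)\le\ell_{\theta^+}(Z_I)+9\varepsilon\le\ell_\theta(Z_I)+11\varepsilon\le\ell_\theta(Z)+13\varepsilon .$$

*Step 4: change of measure.* If $\theta^*=\infty$ and $\max Z\le t+2\varepsilon$, then (8) gives $\max Z'_I\le t+15\varepsilon$, and we are done.

Otherwise, Step 2 gives a finite $\theta\le\theta^*$ with $e_\theta(Z)=t+2\varepsilon$. Since $\mathbb EZ\le t+\varepsilon$ and the tilted mean grows at rate at most $v$, we have $\theta\ge\varepsilon/v$. Under the tilted law, $Z\in(t,t+3\varepsilon)$ with probability at least $1/2$. Undoing the tilt, as in the proof of Cramér's theorem, gives
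$$\mathbb P[Z>t]\ge\tfrac12\exp\big(\theta(\ell_\theta(Z)-t-3\varepsilon)\big).$$
By Markov's inequality and (8),
$$\mathbb P[Z'_I>t+17\varepsilon]\le\exp\big(\theta(\ell_\theta(Z)-t-4\varepsilon)\big)\le2e^{-\varepsilon^2/v}\,\mathbb P[Z>t]\le2^{-1/\gamma}\,\mathbb P[V(x)>t].$$
∎

### 3.4 Finding an imitation

**Proposition 3.4.** *For fixed $\varepsilon$, we can compute in polynomial time a list that contains an imitation of every assignment.*

The proof combines configurations, as in vector scheduling [6], with the rounding argument of Beck and Fiala [1].

*Proof.* Fix $x$ and guess $\Theta_x$. All constants below are bounded in terms of $\varepsilon$ and $\gamma$. In particular, none depends on $\gamma'$.

*Leaders.* The *features* of job $j$ for group $g$ are the numbers $\ell_\theta(c_gY_j)$ for $\theta\in\Theta_x$, and the odds
$$o_{j\lambda}=\frac{\mathbb P[j\text{ is long with label }\lambda]}{\mathbb P[d_j\le\delta]}$$
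for all labels $\lambda$. Let $\Delta$ be the number of features plus one. Choose an integer $R>N$ so large that
$$\Big(1+\frac{2\Delta+1+N}{R-N}\Big)^N\le1+\frac{\varepsilon}{2M}.$$

For each group $g$ and feature $\varphi$, guess the $R$ jobs that $x$ assigns to $g$ with the largest values of $\varphi$. Let $\bar\varphi_g$ be the least of these values. If $g$ has fewer than $R$ jobs, guess all of them and allow no other job in $g$.

The guessed jobs are the *leaders*. A leader is allowed only in its own group. A non-leader is allowed in $g$ only if $\varphi(j)\le\bar\varphi_g$ for every feature $\varphi$. Whenever $\bar\varphi_g>0$, we also guess the integer part $b_{g\varphi}\le n$ of $\sum\varphi(j)/\bar\varphi_g$, where the sum is over the non-leaders that $x$ assigns to $g$.

*Signatures.* A *class* is the set of all small machines with a given rate $c$ and allowance $w$. The *signature* of a job set $J$ in this class is the vector of the numbers (5), for $X=c\sum_{j\in J}Y_j$ and all $\theta\in\Theta_x$. Signatures are nonnegative and additive, and have dimension $D=k_0+|\Theta_x|$. We use the 1-norm for them.

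If $\Theta_x$ is empty, (I3) is void and we omit the configurations below. Otherwise, by Jensen's inequality, each coordinate of the signature is at most $k_0\ell_{\max\Theta_x}(X)/w$. Put $Q=2MDk_0/\varepsilon$. By (T2), the small machines whose signature under $x$ has norm above $Q$ have total allowance at most $\varepsilon$.

*Types and configurations.* Let $\zeta=\eta/(5Q)$. Take a finite $\zeta$-net $\mathcal N$ of the unit simplex in $\mathbb R^D$, and put $\xi=\zeta/|\mathcal N|$. In each class, a job with signature $\boldsymbol s$ receives a *type* $\boldsymbol\tau$ and a *weight* as follows.

- If $0<\|\boldsymbol s\|<\xi$, its type is $\xi$ times the point of $\mathcal N$ nearest to $\boldsymbol s/\|\boldsymbol s\|$, and its weight is $\|\boldsymbol s\|/\xi$.
- If $\xi\le\|\boldsymbol s\|\le Q$, its type is the nearest point of a fixed finite $\zeta\xi$-net of this region of $\mathbb R^D_+$, and its weight is 1.
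- Otherwise it has no type.

We regard the two kinds of types as distinct. In both cases, the weight times the type is within $\zeta\|\boldsymbol s\|$ of $\boldsymbol s$.

A *configuration* is a nonnegative integer vector $\boldsymbol k=(k_{\boldsymbol\tau})$ with $\|\sum k_{\boldsymbol\tau}\boldsymbol\tau\|\le2Q$. There are constantly many, since every type has norm at least $\xi$. A set of typed jobs *realizes* $\boldsymbol k$ if, for each $\boldsymbol\tau$, its total weight of that type differs from $k_{\boldsymbol\tau}$ by less than 1. For types of the second kind, this means equality.

The signature of such a set has norm at most $(2Q+\zeta)/(1-\zeta)\le4Q$. It therefore lies within $4Q\zeta+|\mathcal N|\xi\le\eta$ of $\sum k_{\boldsymbol\tau}\boldsymbol\tau$. By Lemma 3.2(b), for each class $i$ with allowance $w_i$, we can compute $\hat u_\theta(i,\boldsymbol k)\in[0,w_i]$ that is within $\varepsilon w_i$ of the utilization of every set realizing $\boldsymbol k$.

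If a small machine has signature norm at most $Q$ under $x$, its typed jobs realize the configuration obtained by rounding their total weights down. Its other jobs have signature zero.

*The linear program.* For each $\theta\in\Theta_x$, guess a multiple $\hat U_\theta$ of $\varepsilon$ in $[U_x(\theta)-3\varepsilon,\,U_x(\theta)-2\varepsilon]$. A *destination* is a large machine or a class. We use a variable $y_{ji}\ge0$ for each job $j$ and each destination $i$ in a group where $j$ is allowed. The variable $z_{i\boldsymbol k}\ge0$ counts the machines of class $i$ with configuration $\boldsymbol k$. The constraints are
$$
\begin{aligned}
&\textstyle\sum_iy_{ji}=1&&\text{for all }j,&&\text{(9a)}\\
&\textstyle b_{g\varphi}\le\sum_{j\text{ non-leader}}\sum_{i\text{ in }g}y_{ji}\,\varphi(j)/\bar\varphi_g\le b_{g\varphi}+1&&\text{whenever }\bar\varphi_g>0,&&\text{(9b)}\\
&\textstyle\sum_{j\text{ of type }\boldsymbol\tau\text{ in }i}\mathrm{weight}_i(j)\,y_{ji}\ge\sum_{\boldsymbol k}k_{\boldsymbol\tau}z_{i\boldsymbol k}&&\text{for all classes }i\text{ and types }\boldsymbol\tau,&&\text{(9c)}\\
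&\textstyle\sum_{\boldsymbol k}z_{i\boldsymbol k}\le|i|&&\text{for all classes }i,&&\text{(9d)}\\
&\textstyle\sum_{i,\boldsymbol k}\hat u_\theta(i,\boldsymbol k)\,z_{i\boldsymbol k}\ge\hat U_\theta&&\text{for all }\theta\in\Theta_x.&&\text{(9e)}
\end{aligned}
$$
For the correct guesses, $x$ gives a feasible point. In (9e) it loses at most $\varepsilon$ on the machines of signature norm above $Q$, and at most $\varepsilon$ through $\hat u$. We compute any feasible point.

*Rounding.* Each variable $y_{ji}$ occurs in at most $\Delta$ of the sums in (9b) and (9c), with coefficients in $[0,1]$. Call a sum *active* if it contains more than $2\Delta$ fractional $y$-variables.

Suppose $q>0$ of the $y$-variables are fractional. Then fewer than $q/2$ sums are active, and at most $q/2$ equations (9a) contain fractional variables. So some nonzero change of the fractional variables preserves (9a) and all active sums. Follow it until another variable becomes integral, and repeat. A sum changes only after it has become inactive, and then by at most $2\Delta$ in total. At the end, every job has one destination.

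Round the $z_{i\boldsymbol k}$ down and give the configurations to distinct machines. For each class and type $\boldsymbol\tau$, cancel the configurations of $2\Delta$ machines with $k_{\boldsymbol\tau}\ge1$, or of all such machines if there are fewer. This restores (9c).

Now fill the configured machines one after another, adding jobs of type $\boldsymbol\tau$ as long as their weight stays at most $k_{\boldsymbol\tau}$. Weights are at most 1, so by (9c) every remaining configuration is realized. Put the unused jobs of a class on any machine of that class. By Lemma 3.2(a), this does not reduce any utilization. Call the resulting assignment $x'$.

*Proof of (I3).* In each class, rounding down and cancelling remove at most a constant number $\Lambda$ of machines. The class allowances of one rate are distinct powers of $1+\varepsilon$ and are at most $\gamma'$. Hence $\sum_iw_i\le2\gamma'\varepsilon^{-3}$, where the sum is over the classes. The condition announced in Section 3.2 is
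$$2\Lambda\gamma'\varepsilon^{-3}\le\varepsilon, \tag{10}$$
with $\Lambda$ taken as an upper bound over all possible sizes of $\Theta_x$. It gives $U_{x'}(\theta)\ge\hat U_\theta-2\varepsilon\ge U_x(\theta)-5\varepsilon$.

*Proof of (I2).* A group with fewer than $R$ jobs has the same jobs under $x$ and $x'$. In any other group, the totals of a feature $\varphi$ under $x$ and $x'$ differ by at most $(2\Delta+1)\bar\varphi_g$. The total under $x$ is at least $R\bar\varphi_g$, so (I2) follows from the choice of $R$.

*Proof of (I1).* Write the pattern as $(g_1,\lambda_1),\dots,(g_k,\lambda_k)$ with $k<N$. Up to a factor that does not depend on the assignment, its probability is
$$\sum_{(j_1,\dots,j_k)}\ \prod_{l=1}^ko_{j_l\lambda_l},$$
where the $j_l$ are distinct and $j_l$ is assigned to $g_l$.

Regard the leaders as common to $x$ and $x'$, and their non-leaders as two disjoint sets of copies. Pass from the sum for $x$ to the sum for $x'$ by changing the range of one index $j_l$ at a time. Fix the other indices, and let $\bar\varphi$ be the threshold for the odds of $\lambda_l$ in $g_l$.

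The two sums over $j_l$ differ by at most $(2\Delta+1+N)\bar\varphi$, because the other indices exclude fewer than $N$ non-leaders. Both are at least $(R-N)\bar\varphi$, because of the unused leaders. If $g_l$ has fewer than $R$ jobs, the two sums are equal. Each step therefore multiplies the total by at most $1+(2\Delta+1+N)/(R-N)$, and (I1) follows from the choice of $R$.

We guessed a constant number of tilts, jobs and polynomially bounded integers, so the running time is polynomial. ∎

We have treated real numbers as exact. It is enough to know each $\ell_\theta(cY_j)$ within $\varepsilon/n$, each job signature within a small multiple of $\eta/n$, and the logarithm of each nonzero odds within $\varepsilon/N$. These approximations are computable in polynomial time from the discretized laws, and they change only the absolute constants in the $O(\varepsilon)$ terms.

Propositions 3.3 and 3.4, together with the preprocessing of Section 3.2, prove (4).

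### 3.5 Exact confidence levels for regular durations

We now prove the last sentence of Proposition 3.1, returning to the original laws. We will pay for the factor on the probability with a small additional shift of the threshold. To do so, we first condition away very long durations.

Let $E$ be the event that all $d_j\le M$. For $t\le1/\varepsilon$, the event $V(x)\le t$ implies $E$, so we may assume $\mathbb P[E]>0$. Conditioned on $E$, the durations remain independent and regular, and they satisfy (A2). Put $\pi(t)=\mathbb P[V(x)>t\mid E]$.

**Lemma 3.5.** *There is $\beta>0$, depending only on $\varepsilon$, such that for regular durations, $t\in[0,1/\varepsilon]$ and $\pi(t)\le1-\varepsilon$,*
$$\pi(t+\varepsilon/2)\le(1-\beta)\,\pi(t).$$

*Proof.* All probabilities here are conditioned on $E$, and we write $\pi=\pi(t)$. The sum $S=\sum_jc_{x(j)}d_j$ satisfies $V(x)\le S\le V(x)+1$, and its terms lie in $[0,M]$. Stopping when a partial sum first exceeds $t+1\le M$ gives
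$$\mathbb P[S>s+2M]\le\pi\,\mathbb P[S>s]\qquad(s\ge0).$$
With $t_1=2M(1+1/\varepsilon)$, it follows that $\pi(t_1)\le\pi^{1+1/\varepsilon}\le\pi/2$.

Sums and maxima of log-convex functions are log-convex. Hence
$$G=V(x)+2=\Big(2-\sum_mw_m\Big)+\sum_m\max(c_mL_m,w_m)$$
is log-convex in the variables $y_j$ from the definition of regularity. Prékopa's theorem [18] states that integrating a log-concave function over some of its variables gives a log-concave function. Apply it to the density of $\boldsymbol y$ times the indicator of $\{(\boldsymbol y,s):\log G\le s\}$. It shows that $s\mapsto\mathbb P[\log G\le s]$ is log-concave.

Write $\log(t+2+\varepsilon/2)=(1-\lambda)\log(t+2)+\lambda\log(t_1+2)$. Then $\lambda_0\le\lambda<1$ for some $\lambda_0>0$ depending only on $\varepsilon$. Since $(1-\pi/2)/(1-\pi)\ge e^{\pi/2}$, we get
$$1-\pi(t+\varepsilon/2)\ge(1-\pi)^{1-\lambda}(1-\pi/2)^\lambda\ge(1-\pi)(1+\lambda\pi/2).$$
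As $1-\pi\ge\varepsilon$, we may take $\beta=\varepsilon\lambda_0/2$. ∎

Apply (4) to the conditioned laws, with an accuracy of at most $\min(\beta,\varepsilon/2)$. If $\mathbb P[V(x)>t]\le1-\varepsilon$, then also $\pi(t)\le1-\varepsilon$. The resulting $x'$ thus satisfies
$$\mathbb P[V(x')>t+\varepsilon\mid E]\le(1+\beta)\,\pi(t+\varepsilon/2)\le\pi(t).$$
Therefore
$$\mathbb P[V(x')\le t+\varepsilon]\ge\mathbb P[E]\,(1-\pi(t))=\mathbb P[V(x)\le t].$$
If we run this argument with $\varepsilon/2$ in place of $\varepsilon$, the same $x'$ also satisfies (4), which is trivial when $\mathbb P[V(x)>t]>1-\varepsilon/2$. This completes the proof of Proposition 3.1, and hence of Theorem 2.1.

## 4 Optimization over the list

To select an allocation from $\mathcal L$, we need to estimate its tail with a relative error.

**Lemma 4.1.** *Assume (A1) and (A2). Given $a$, $t>0$ and $\eta\in(0,1)$, we can compute a number $q$ with*
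$$\mathbb P[F(a)>(1+\eta)t]\le q\le(1+\eta)\,\mathbb P[F(a)>t]$$
*in time polynomial in the input size and $1/\eta$. A positive $q$ is represented by its logarithm.*

*Proof.* For $t<C(a)$, take $q=1$. Otherwise cap each $c_{a(j)}d_j$ at $(2+\kappa)t$. Round these values down, and the allowances up, to multiples of $\eta t/(n+p)$. The resulting cost $\hat F$ is at most $F(a)$, and $F(a)>(1+\eta)t$ implies $\hat F>t$.

The cost $\hat F$ takes polynomially many values, and its law is obtained by convolution. Only sums and products of nonnegative numbers occur, so (A2) gives $\mathbb P[\hat F>t]$ with the required relative accuracy. ∎

We also use the following consequence of (A1). Since $(\lambda cL-w)^+\le\lambda(cL-w)^++(\lambda-1)w$ for $\lambda\ge1$,
$$F(a;\lambda\boldsymbol d)\le\big(1+(\lambda-1)(1+\kappa)\big)F(a;\boldsymbol d). \tag{11}$$

In this section, *lognormal* means $\log d_j\sim\mathcal N(\mu_j,\sigma_j^2)$, where $\mu_j$ and $\sigma_j>0$ are rationals of absolute value bounded by a polynomial in the input size.

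### 4.1 Value-at-risk and stochastic programming

**Corollary 4.2.** *Fix $\kappa$ and $\varepsilon$, and assume (A1) and independent durations. The following tasks take polynomial time, with all levels $\alpha$ given in binary as part of the input.*

*(i) For lognormal durations and $\alpha\in(0,1-\varepsilon]$, minimize $\mathrm{VaR}_\alpha$ within a factor $1+\varepsilon$.*

*(ii) For a common overtime rate, durations that are lognormal or given by finite tables, and $\alpha\in(0,1]$, minimize $\mathrm{CVaR}_\alpha$ within a factor $1+\varepsilon$. This includes the expected cost.*

*(iii) For a common overtime rate and lognormal durations, take any number of upper bounds on the quantities in (i) and (ii). If some allocation meets them all, find one that exceeds none by more than a factor $1+\varepsilon$.*

*Proof.* By Theorem 2.1 and (2), the list contains an allocation with the required properties, up to a factor $1+O(\varepsilon)$. It remains to evaluate each criterion on each listed allocation within such a factor, and then to rescale $\varepsilon$.

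The logarithm of $\mathbb E[F(a)^2]$ is polynomially bounded. By Markov's inequality, we may thus restrict attention to thresholds between $C(a)$ and $2^{\mathrm{poly}}$. Apply Lemma 4.1 on a geometric grid in this range. Summing the estimates approximates the integral in (2), and hence $\mathrm{CVaR}_\alpha$.

For the value-at-risk, take the least grid point at which $q\le\alpha$. Up to a factor $1+O(\varepsilon)$, it lies between $\mathrm{VaR}_\alpha$ and $\mathrm{VaR}_{\alpha/(1+\eta)}$. We show that these two values are close.

The Gaussian isoperimetric inequality [4] states that the $\rho$-neighborhood of a set of standard Gaussian measure $\Phi(z)$ has measure at least $\Phi(z+\rho)$. Together with (11), it gives
$$\Phi^{-1}\big(\mathbb P[F(a)\le(1+\varepsilon)t]\big)\ge\Phi^{-1}\big(\mathbb P[F(a)\le t]\big)+\frac{\varepsilon}{2(1+\kappa)\max_j\sigma_j}.$$
The hazard rate of the normal law is bounded away from zero on $[\Phi^{-1}(\varepsilon),\infty)$. So $\mathrm{VaR}_{\alpha/(1+\eta)}\le(1+\varepsilon)\mathrm{VaR}_\alpha$ for all $\alpha\le1-\varepsilon$, provided $\eta$ is a small enough constant divided by $1+\max_j\sigma_j$. ∎

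### 4.2 Robust optimization

The robust problems of [19] and [11] minimize $\max_{\boldsymbol d\in\mathcal D}F(a;\boldsymbol d)$ over $a$. Their uncertainty sets are, respectively,
$$\mathcal D_r=\Big\{\boldsymbol d:\sum_j\frac{(\log d_j-\mu_j)^2}{\sigma_j^2}\le r^2\Big\},\qquad
\mathcal D^\Gamma=\Big\{\boldsymbol d\in[\underline{\boldsymbol d},\overline{\boldsymbol d}]:\sum_j\frac{d_j-\underline d_j}{\overline d_j-\underline d_j}\le\Gamma\Big\}.$$

**Corollary 4.3.** *Under (A1), the robust problem has a polynomial-time approximation scheme for each of the following sets, given by rational data:*

*(i) $\{\boldsymbol d:\sum_j\rho_j(d_j)\le\Gamma\}$ with $\Gamma\ge0$, where each $d_j$ ranges over a finite table of values with prices $\rho_j\ge0$, one of which is zero;*

*(ii) $\mathcal D_r$, with $|\mu_j|$ and $r\sigma_j$ polynomially bounded;*

*(iii) $\mathcal D^\Gamma$, with $0<\underline d_j<\overline d_j$.*

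*Proof.* (i) Scale the prices and $\Gamma$ to integers. Let $b$ be eight times the product of the table sizes. Let the $d_j$ be independent, with $\mathbb P[d_j=s]$ proportional to $b^{-\rho_j(s)}$. Assumption (A2) holds, since it asks only for logarithms of probabilities.

A scenario of total price $k$ has probability $q_0b^{\Gamma-k}$, for a number $q_0$ whose logarithm we can approximate. So each scenario in $\mathcal D$ has probability at least $q_0$, and all other scenarios together have probability at most $q_0/8$.

Write $\overline F(a)=\max_{\mathcal D}F(a;\boldsymbol d)$. Then $\mathbb P[F(a)>t]\le q_0/8$ if $\overline F(a)\le t$, and $\mathbb P[F(a)>t]\ge q_0$ otherwise. Apply (3) to an optimal $a$ with $t=\overline F(a)$. The resulting $a'$ has $\mathbb P[F(a')>(1+\varepsilon)t]\le q_0/4$, so $\overline F(a')\le(1+\varepsilon)\overline F(a)$. By the same gap, Lemma 4.1 on a geometric grid approximates $\overline F$ for every listed allocation.

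(ii) Use the values $e^{\mu_j+k\varepsilon}$ for integers $k$ with $0\le k\varepsilon\le r\sigma_j$, with prices $(k\varepsilon/\sigma_j)^2$ and budget $r^2$. The resulting set lies in $\mathcal D_r$. Conversely, every point of $\mathcal D_r$ is coordinatewise at most $e^\varepsilon$ times a point of that set. By (11), this discretization and a rational approximation of the values change every worst-case cost by a factor $1+O(\kappa\varepsilon)$. Now apply (i).

(iii) Argue in the same way with the values $\underline d_j(1+\varepsilon)^k\le\overline d_j$. ∎

The method of [19] enumerates all $2^p$ sets of machines in each separation step, and its convergence proof assumes $r\sigma_j<\sqrt2$. Corollary 4.3 needs neither, and it solves the outer minimization as well.

## 5 Discussion

### 5.1 Discussion on the assumptions of Theorem 2.1

Unless $\mathrm P=\mathrm{NP}$, the running time cannot be polynomial in $1/\varepsilon$. Indeed, take $c^f_m=T_m=1$, $c_m=2$ and deterministic durations of total length $p$. The optimum equals $p$ exactly when the jobs pack perfectly, which is strongly NP-hard to decide.

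Assumption (A1) cannot be dropped either. With very large overtime rates the problem contains bin packing, which is NP-hard to approximate within any factor below $3/2$.

The next result explains the additional hypotheses in parts (ii) and (iii) of the theorem.

**Proposition 5.1.** *(a) For independent durations in $\{0,1\}$, two identical machines and $\kappa=2$, it is NP-hard to approximate $\min_a\mathrm{VaR}_\alpha(a)$ within any factor below $3/2$. This holds even for $\alpha<1/5$.*

*(b) With two different overtime rates, $\kappa=100$ and $\varepsilon=1/100$, a list in which one $a'$ satisfies (3) for all $t$ may need exponentially many allocations.*

*Proof.* (a) Take a PARTITION instance $o_1,\dots,o_n\in(0,1/2)$ with sum 1. Let $d_j=1$ with odds $o_j$, and let $c_m^f=T_m=1$ and $c_m=2$. Put $q=\prod_j(1+o_j)^{-1}$ and $1-\alpha=9q/4$. Since $9/4<1/q<e$, we have $0<\alpha<1/5$.

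With one open machine, the cost is below 3 with probability $2q<1-\alpha$. With two open machines carrying total odds $s$ and $1-s$, the cost is 2 with probability $q(1+s)(2-s)$, and at least 4 otherwise. This probability reaches $1-\alpha$ only for $s=1/2$. So the optimum is 2 if a partition exists, and at least 3 otherwise.

(b) Let $(c^f,c,T)$ be $(0.01,\,1,\,0.01)$ for machine 1 and $(0.01,\,2,\,0.5)$ for machine 2. Let $n$ be even. Job $j$ has duration $10^j$ with probability $20^{-j}$, and $1/n$ otherwise. Let $a$ put a set $J$ of $n/2$ jobs on machine 2. Suppose that $a'$ satisfies (3) for all $t$ and puts the set $J'$ on machine 2.

When all durations equal $1/n$, the cost of $a$ is $0.51$. So (3) with $t=0.51$ forces $|J'|\ge0.48n$.

Now let $j\notin J$ and $t=1.5\cdot10^j$. The cost of $a$ exceeds $t$ only if a job of larger index takes its large value, which has probability at most $20^{-j}/19$. If $j\in J'$, the cost of $a'$ exceeds $1.01t$ with probability at least $20^{-j}$, contradicting (3). Hence $J'\subseteq J$.

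Each $a'$ therefore serves at most $2^{0.52n}$ of the $\binom n{n/2}$ sets $J$. ∎

### 5.2 The radius of the lognormal confidence region

Proposition 3.5 in the report version of [19] asserts that the optimal robust value $F^*$ over $\mathcal D_r$ bounds the $(1-\alpha)$-quantile of the cost of the robust solution, when $r$ solves
$$\Phi(r)^n-\big(\Phi(r)-\tfrac12\big)^n+2^{-n}\,\mathbb P[\chi_n^2\le r^2]=1-\alpha. \tag{12}$$
The left side is meant to be the Gaussian measure of $\{\boldsymbol y:\|\boldsymbol y^+\|_2\le r\}$. This is correct for $n\le2$. For $n\ge3$ the formula also counts points such as $(r,r,-1)$, and the guarantee can fail.

**Proposition 5.2.** *Fix $\alpha\in(0,1)$ and $\sigma>0$. Take one machine with $c^f=c=T=1$, and independent durations with $\log d_j\sim\mathcal N(-\log n,\sigma^2)$. If $r$ solves (12), then $\mathbb P[F\le F^*]\to0$ as $n\to\infty$.*

*Proof.* The left side of (12) is at least $\Phi(r)^n-2^{-n}$, and $\Phi(\sqrt{2\log n})^n\to1$. So $r\le\sqrt{2\log n}$ for large $n$. For $\|\boldsymbol y\|_2\le r$,
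$$\frac1n\sum_je^{\sigma y_j}\le1+\frac{\sigma e^{\sigma r}}n\sum_j|y_j|\le1+\frac{\sigma re^{\sigma r}}{\sqrt n}.$$
Hence $F^*\to1$. By the law of large numbers, $F\to e^{\sigma^2/2}>1$ in probability. ∎

This concerns only the choice of $r$ in [19]. Corollary 4.2(i) provides a quantile guarantee that needs no radius.

## 6 Conclusion

For independent durations and a bounded cost ratio, one polynomial-time construction approximates the upper tail of every allocation. It gives approximation schemes for lognormal quantiles and for the robust models of [11, 19]. With a common overtime rate, it also covers the expected cost and the tradeoffs between these criteria. In that case, a planner can in principle compute the candidate allocations first and choose an attitude to risk afterwards.

The result is theoretical. The exponent in the running time grows like a tower in $\kappa/\varepsilon$, because of the gap between large and small machines, and we report no experiments. We leave open whether lognormal durations admit a running time of the form $f(\kappa,\varepsilon)$ times a fixed polynomial. Correlated durations and policies that reassign jobs during the day are also outside our analysis.

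## References

[1] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1):1–8, 1981.

[2] B. Berg and B.T. Denton. Fast approximation methods for online scheduling of outpatient procedure centers. *INFORMS Journal on Computing*, 29(4):631–644, 2017.

[3] A. Bhalgat, A. Goel, and S. Khanna. Improved approximation results for stochastic knapsack problems. In *Proceedings of SODA*, 2011.

[4] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216, 1975.

[5] M. Bougeret, K. Jansen, M. Poss, and L. Rohwedder. Approximation results for makespan minimization with budgeted uncertainty. arXiv:1905.08592.

[6] C. Chekuri and S. Khanna. On multidimensional packing problems. *SIAM Journal on Computing*, 33(4):837–851, 2004.

[7] C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM Journal on Computing*, 35(3):713–728, 2005.

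[8] A. De. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. arXiv:1712.00918.

[9] A. De, S. Khanna, H. Li, and H. Nikpey. An efficient PTAS for stochastic load balancing with Poisson jobs. arXiv:2006.12670.

[10] P. Dell'Olmo, H. Kellerer, M.G. Speranza, and Z. Tuza. A 13/12 approximation algorithm for bin packing with extendable bins. *Information Processing Letters*, 65(5):229–233, 1998.

[11] B.T. Denton, A.J. Miller, H.J. Balasubramanian, and T.R. Huschka. Optimal allocation of surgery blocks to operating rooms under uncertainty. *Operations Research*, 58(4):802–816, 2010.

[12] N. Goldberg, M. Poss, and Y.N. Marmor. Robust extensible bin packing and a convex knapsack problem. arXiv:2510.23765.

[13] J. Kleinberg, Y. Rabani, and É. Tardos. Allocating bandwidth for bursty connections. *SIAM Journal on Computing*, 30(1):191–217, 2000.

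[14] A. Levin. Approximation schemes for the generalized extensible bin packing problem. arXiv:1905.09750.

[15] J. Li and A. Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. arXiv:1012.3189.

[16] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. arXiv:1211.1149.

[17] C.H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS*, 2000.

[18] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34:335–343, 1973.

[19] G. Sagnol, C. Barner, R. Borndörfer, M. Grima, M. Seeling, C. Spies, and K. Wernecke. Robust allocation of operating rooms: a cutting plane approach to handle lognormal case durations. ZIB Report 16-18, July 2018. Journal version: *European Journal of Operational Research*, 271(2):420–435, 2018.

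[20] G. Sagnol and D. Schmidt genannt Waldschmidt. Stochastic extensible bin packing. arXiv:2002.00060.

## Appendix A Proof of Lemma 3.2

(a) For finite $\theta$, differentiating $s\mapsto\ell_\theta((X-s)^+)$ gives
$$u_\theta(X,w)=\int_0^w\Big(1-\frac{\mathbb P[X\le s]}{\mathbb E\,e^{\theta(X-s)^+}}\Big)\,ds .$$
The integrand lies in $[0,1]$ and is nondecreasing in $\theta$. It does not decrease when $X$ is replaced by a stochastically larger variable. The case $\theta=\infty$ follows by taking limits.

(b) Replacing $X$ by $X/w$ and $\theta$ by $\theta w$, we may assume $w=1$. Write $\ell=\ell_\theta(X)$.

Suppose first that $\theta\ge2/\varepsilon$. For finite $\theta$,
$$\max\big(1,e^{\theta(\ell-1)}\big)\le\mathbb E\,e^{\theta(X-1)^+}\le1+e^{\theta(\ell-1)} .$$
So $u_\theta(X,1)$ is within $(\log2)/\theta\le\varepsilon/2$ of $\min(\ell,1)$. For $\theta=\infty$ the two are equal. The last number in (5) is $\ell$ itself, so $\eta\le\varepsilon/2$ suffices.

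Now let $\theta<2/\varepsilon$ and put $\psi(s)=(e^\theta-e^{\theta s})^+/\theta$. The identity $e^{\theta\max(X,1)}=e^{\theta X}+\theta\psi(X)$ gives
$$u_\theta(X,1)=1-\theta^{-1}\log\big(1+\theta\,e^{-\theta\ell}\,\mathbb E\,\psi(X)\big).$$
The map $z\mapsto\theta^{-1}\log(1+\theta z)$ is 1-Lipschitz on $[0,\infty)$. It is therefore enough to approximate $e^{-\theta\ell}\,\mathbb E\,\psi(X)$ within $\varepsilon$. The factor $e^{-\theta\ell}$ is at most 1, and the last number in (5) determines it within $2\eta/\varepsilon$.

For the other factor we approximate $\psi$ by a sum of exponentials, in the spirit of [15]. The function $y\mapsto\psi(-\log y)$, extended by continuity to $y=0$, vanishes on $[0,1/e]$. On $[0,1]$, both its values and its Lipschitz constant are at most $e^{1+2/\varepsilon}$. For a degree $k_0$ depending only on $\varepsilon$, its Bernstein polynomial therefore approximates it within $\varepsilon/2$, with coefficients bounded in terms of $\varepsilon$.

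Thus $\mathbb E\,\psi(X)$ is within $\varepsilon/2$ of an explicit affine function of $\mathbb E\,e^{-X},\dots,\mathbb E\,e^{-k_0X}$ with bounded coefficients. The numbers (5) determine each of these expectations within $\eta$. Taking $\eta$ small enough in terms of $\varepsilon$ completes the proof. ∎
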